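# A Short Proof of the Probabilistic Soundness of PT-LiRPA for Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** PT-LiRPA, due to Marzari, Cicalese and Farinelli, computes a linear lower bound on a ReLU network from sampled pre-activation ranges. Its soundness theorem gives a sample size for which, with confidence $\psi$, the bound holds on a fraction $R$ of the perturbation region. We prove this with one pointwise inequality, one union bound and Bernoulli's inequality. We obtain the stated sample size for every network, every $R$ and every $\psi\ge 1/e$. Markov's inequality covers all smaller $\psi$ under an extra condition on the sample size. Some such condition is necessary, because the printed statement is false for very small $\psi$. We also refute the companion guarantee for the whole region and prove a corrected form.

## 1 Introduction

Certifying the robustness of a neural network $f$ means bounding it from below on a perturbation region $\mathcal C$. Linear relaxation-based perturbation analysis (LiRPA) does this by replacing each ReLU with a line that bounds it on an interval of pre-activation values [10]. PT-LiRPA [7] takes these intervals from random samples.

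The soundness theorem [7, Theorem 3.4] concerns a network with $m$ neurons and parameters $\psi,R\in(0,1)$. It asserts that

$$n\ \ge\ m\,\frac{\ln(1-\psi^{1/m})}{\ln\bigl(1-(1-R)/m\bigr)}\tag{1}$$

samples suffice for the computed bound to hold, with probability at least $\psi$, on a fraction at least $R$ of $\mathcal C$.

The proof in [7], the only one we know, starts from Wilks' tolerance limits. It then carries a confidence level and a coverage level through an induction over the layers, using independence between neurons and a case analysis of the relaxation.

That proof also has a gap. Lemma 3.1 of [7] says that the range of $n$ samples covers mass $R$ with probability at least $1-R^n$. This is the one-sided formula. For a continuous distribution, the two-sided probability is only $1-R^n-n(1-R)R^{n-1}$.

We therefore ask two questions: (i) *Is the sample size (1) nevertheless sufficient?* (ii) *Is any probabilistic reasoning about layers needed?*

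**Our Contributions.** Theorem 3.4 below shows that (1) suffices whenever $\psi\ge\min\{1/e,(4/m)^m\}$, and gives a sufficient sample size for all remaining $\psi$. Its proof uses no tolerance-limit theorem, no independence between neurons and no probabilistic induction. The linear bound is correct at every input whose pre-activations lie in their intervals, so it is enough to measure the set of those inputs once.

The complete proof is in Section 3.1, after the definitions of Section 2. The later sections are not needed for it. Section 3.2 treats a variant that divides the samples among the neurons. Section 3.3 shows that the printed statement cannot hold for all $\psi$. Section 4 refutes and repairs the other principal claim of [7], its Theorem 3.7.

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Formal Verification.** The backward relaxation is that of CROWN [10]. Our Lemma 3.3 is its usual soundness argument, read at a single input.

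**Sampling-based Reachable Sets.** Distribution-free tolerance limits go back to Wilks [9]. The union bound over the faces of a sampled box is the classical argument for learning rectangles of Blumer et al. [2]. The closest work to ours is by Devonport and Arcak [5], who apply that argument to dynamical systems. The first bound of Proposition 3.2 appears in the proof of their Theorem 1. We add its application to the vector of all pre-activations and the comparison with (1).

**Estimation of Extreme Values.** Confidence limits for a minimum based on order statistics were studied by Cooke [3] and de Haan [4]. In Section 4, hiding a large value on a small set is the idea of Bahadur and Savage [1]. Rescaling sublevel sets about a minimizer is familiar from pure adaptive search [8].

### 2.2 Notation and Problem Formulation

Let $f:\mathbb R^d\to\mathbb R$ be a feedforward ReLU network with one linear output neuron. As in [7, Lemma 3.3], $m$ counts the neurons of all layers, including the output. There are thus $h=m-1$ hidden neurons. We assume $h\ge1$, since otherwise nothing is relaxed. We identify a neuron with its pre-activation function $z(x)$.

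Let $\mu$ be the uniform probability measure on the $\ell_\infty$ ball $\mathcal C$, and put

$$\rho=1-R,\qquad q=1-\psi^{1/m}.$$

Then (1) is equivalent to

$$(1-\rho/m)^n\le q^m.\tag{2}$$

PT-LiRPA draws $x_1,\dots,x_n$ independently from $\mu$. It gives each hidden neuron the interval

$$I_z=[l_z,u_z]=\bigl[\min_i z(x_i),\ \max_i z(x_i)\bigr].$$

Every neuron thus sees $n$ points, as in Algorithm 4 and Lemma 3.3 of [7]. It will not matter whether different neurons see the same points.

As in [7], a property holds on a *fraction $R$* of $\mathcal C$ if it holds on a set of measure at least $R$. By the law of large numbers, this measure is almost surely the limiting fraction in a further infinite sample.

### 2.3 Linear Relaxation-based Perturbation Analysis

The backward pass starts from $f$, written as an affine function of the last hidden layer. It replaces each term $A\,\mathrm{ReLU}(z)$ by $A\,\ell(z)$, where

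$$\ell(t)=\begin{cases}t& l_z\ge0,\\ 0& l_z<0,\ u_z\le0,\\ \alpha_z t& l_z<0<u_z,\ A\ge0,\\ u_z(t-l_z)/(u_z-l_z)& l_z<0<u_z,\ A<0.\end{cases}$$

The slopes $\alpha_z\in[0,1]$ are arbitrary and may depend on the sample. The pass then expands each $z$ exactly in terms of the preceding layer, collects terms and repeats. It ends with an affine function $g(x)=a^{\mathsf T}x+c$, the output of PT-LiRPA.

## 3 Probabilistic Soundness via a Union Bound

### 3.1 The Soundness Theorem

The whole argument concerns the random set

$$G=\{x\in\mathcal C:\ z(x)\in I_z\text{ for every hidden neuron }z\}.$$

Its complement is the union of the $2h$ *tails* $\{z<l_z\}$ and $\{z>u_z\}$.

**Lemma 3.1 (Mass of one tail).** *The measure $T$ of any tail satisfies $\Pr[T>t]\le(1-t)^n$ for $0<t<1$.*

*Proof.* By symmetry, consider a lower tail. Choose a quantile $s$ with $\mu(z<s)\le t\le\mu(z\le s)$. If some sample has $z(x_i)\le s$, then $T\le t$. The probability that none does is at most $(1-t)^n$. ∎

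**Proposition 3.2 (Simultaneous coverage).**

$$\Pr[\mu(G)<R]\ \le\ \min\Bigl\{2h\Bigl(1-\frac{\rho}{2h}\Bigr)^{n},\ \frac{2h}{(n+1)\rho}\Bigr\}.$$

*Proof.* If $\mu(G)<R$, the $2h$ tail masses sum to more than $\rho$. One of them then exceeds $\rho/(2h)$, and the union bound gives the first estimate. The second is Markov's inequality for the sum, since $\mathbb E\,T\le\int_0^1(1-t)^n\,dt=1/(n+1)$. ∎

The relaxation enters only through a deterministic fact.

**Lemma 3.3 (Pointwise soundness).** *We have $f(x)\ge g(x)$ for every $x\in G$.*

*Proof.* On $I_z$ we have $A\,\mathrm{ReLU}\ge A\,\ell$. Indeed, the first two lines are exact there, ReLU lies above $\alpha_zt$, and by convexity it lies below its chord. Hence, at a fixed $x\in G$, no step of the backward pass increases the value of the expression. That value starts at $f(x)$ and ends at $g(x)$. ∎

**Theorem 3.4 (PT-LiRPA probabilistic guarantee).** *Let $\psi,R\in(0,1)$ and let $n$ satisfy (1). If $\psi<1/e$, assume also that $n\ge4h/\rho$. Then*

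$$\Pr\bigl[\mu\{x\in\mathcal C: f(x)\ge g(x)\}\ge R\bigr]\ \ge\ \psi .$$

*Proof.* By Lemma 3.3, it suffices to show that $\Pr[\mu(G)<R]\le1-\psi$. If $\psi<1/e$, the second bound of Proposition 3.2 is below $1/2<1-\psi$.

Now let $\psi\ge1/e$. Bernoulli's inequality gives

$$\Bigl(1-\frac\rho{2h}\Bigr)^{-m/2}\ \ge\ 1+\frac{m\rho}{4h-2\rho}\ \ge\ 1+\frac{\rho}{m-\rho}\ =\ \Bigl(1-\frac\rho m\Bigr)^{-1}.$$

The second inequality holds because $m(m-\rho)-(4h-2\rho)=(m-2)(m-2-\rho)\ge0$ for integers $m\ge2$. By (2), it follows that $(1-\rho/(2h))^n\le q^2$.

Also $1-q\ge e^{-1/m}\ge1-1/m$, so $hq\le1-q$. The first bound of Proposition 3.2 now gives

$$\Pr[\mu(G)<R]\ \le\ 2hq^2\ \le\ 2q(1-q)\ \le\ 1-(1-q)^2\ \le\ 1-(1-q)^m\ =\ 1-\psi.\qquad∎$$

**Remark.** The extra assumption follows from (1) whenever $\psi\ge(4/m)^m$. In that case $-\ln q\ge\psi^{1/m}\ge4/m$, while $-\ln(1-\rho/m)\le\rho/(m-\rho)\le\rho/h$. For 100 neurons, for instance, (1) alone suffices for all $\psi\ge10^{-139}$.

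### 3.2 Dividing the Samples among the Neurons

Proposition 3.2 of [7] suggests a second way of spending the budget (1), in which each neuron receives only its own batch of about $n/m$ points. The guarantee persists at the 99% confidence level used in [7].

We use the standard quantile representation. Let $F(t)=\mu(z\le t)$ and $Q(u)=\inf\{t:F(t)\ge u\}$, so that $Q(u)\le t$ if and only if $u\le F(t)$. The sampled values of $z$ can be realized as $Q(\omega_i)$, with the $\omega_i$ independent and uniform on $(0,1)$.

**Proposition 3.5 (Separate batches).** *Suppose that the intervals come from independent batches of $k\ge\ln q/\ln(1-\rho/m)$ points each. If $\psi\ge0.99^{m/2}$, the conclusion of Theorem 3.4 holds.*

This range includes $\psi\ge0.99$ for every network, and $\psi\ge1/e$ when $m\ge200$.

*Proof.* We have $2^{-k}<(1-\rho/m)^k\le q\le1-\sqrt{0.99}<1/199$, so $k\ge8$.

The variables $U_z=\mu(z\in I_z)$ are independent. In the quantile representation, $U_z$ is at least the range of $k$ uniform variables, which has density $k(k-1)u^{k-2}(1-u)$. Therefore

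$$\mathbb E\,U_z^{-3k/4}\le k(k-1)\int_0^1u^{k/4-2}(1-u)\,du=\frac{16(k-1)}{k-4}\le28.$$

If $\mu(G)<R$, then $\sum_z(1-U_z)>\rho$. The AM–GM inequality, applied to the $h$ numbers $U_z$ and the number 1, then gives $\prod_zU_z<(1-\rho/m)^m$. By Markov's inequality,

$$\Pr[\mu(G)<R]\le28^hq^{3m/4}=28q^{3/2}\bigl(28q^{3/4}\bigr)^{m-2}\le1.99\,q\le1-(1-q)^2\le1-\psi.$$

Here we used $q<1/199$, which gives $28q^{3/4}<1$ and $28\sqrt q<1.99<2-q$. Lemma 3.3 completes the proof. ∎

### 3.3 Example of Failure at Very Low Confidence

**Proposition 3.6 (Condition (1) does not always suffice).** *Let $m\ge2$, $R=0.6$ and $\psi\le(0.4/m^2)^m$. There are a network with $m$ neurons and an $n$ satisfying (1) for which $\mu(f\ge g)<R$ with probability one.*

*Proof.* Bernoulli's inequality gives $q^m\ge1-0.4/m$, so $n=1$ satisfies (2). Take $\mathcal C=[-1,1]$ and $f(x)=1-\mathrm{ReLU}(x)$, giving any other hidden neurons zero outgoing weight. The sampled interval is a single point, so $g(x)=1-x$ or $g(x)=1$. In both cases $\mu(f\ge g)=1/2$. ∎

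For $m=2$, this already happens at $\psi=0.01$. The same network defeats separate batches when $\psi\le(0.4/m)^m$, since $k=1$ is then allowed.

## 4 Guarantees on the Whole Perturbation Region

Let $Y_1\le\dots\le Y_n$ be the sampled values of a neuron $z$, and let $p\in(0,1)$. Theorem 3.7 of [7] replaces the sample range by the interval with endpoints

$$\hat l=Y_1-\frac{Y_2-Y_1}{(1-p)^{-a_l}-1},\qquad \hat u=Y_n+\frac{Y_n-Y_{n-1}}{(1-p)^{-a_u}-1}.\tag{3}$$

Its exponents are

$$a_l=\frac{\log\nu}{\log\frac{Y_\nu-Y_3}{Y_3-Y_2}},\qquad a_u=\frac{\log\nu}{\log\frac{Y_{n-2}-Y_{n-\nu}}{Y_{n-1}-Y_{n-2}}},$$

where $\nu=\lfloor n^\xi\rfloor$ and $\xi\in(0,1)$. We take $\nu\ge4$, so that these are defined. The claim is that $\Pr[\hat l\le z(x)\le\hat u]\ge1-2p$ for every $x\in\mathcal C$. For $p<1/2$, this is false at every sample size.

**Proposition 4.1 (Failure of the whole-region guarantee).** *Fix $n,p,\xi$ and $\eta\in(0,1)$. There is a four-neuron network on $[0,1]$, with a hidden neuron $z$, such that with probability at least $1-\eta$ both $z(0)>\hat u$ and $g(0)>f(0)$. Here $g$ is computed from the intervals (3).*

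*Proof.* Apply (3) to the sample points $x_i$ themselves. The endpoints are almost surely finite. So, for some constant $M\ge1$, both are below $M$ with probability at least $1-\eta/2$. Put $\gamma=\eta/(2n)$ and

$$z(x)=\mathrm{ReLU}(x)-M+\frac{M+2}{\gamma}\,\mathrm{ReLU}(\gamma-x),\qquad f(x)=1-\mathrm{ReLU}(z(x)).$$

With probability at least $1-\eta/2$, no sample falls in $[0,\gamma)$, and then $z(x_i)=x_i-M$ for all $i$. Formula (3) commutes with translation. Hence, with probability at least $1-\eta$, both endpoints for $z$ are negative, which gives $g\equiv1$. But $z(0)=2$ and $f(0)=-1$. ∎

A true statement results from using the exponent $1/d$ and allowing an error that is exponentially small for each fixed network. Its proof needs no extreme value theory.

**Theorem 4.2 (Corrected whole-region guarantee).** *Use (3) with $a_l=a_u=1/d$. For every neuron $z$ of a ReLU network there is $\beta\in(0,1]$, depending only on $z$ and $\mathcal C$, such that for all $n\ge2$ and $p\in(0,1)$,*

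$$\Pr\bigl[\hat l\le z(x)\le\hat u\ \text{ for all }x\in\mathcal C\bigr]\ \ge\ 1-2p-2n(1-\beta)^{n-1}.$$

*If $z$ is affine on $\mathcal C$, one can take $\beta=1$.*

*Proof.* Normalize $\min_{\mathcal C}z=0$ and put $\theta=(1-p)^{1/d}$. Then $\hat l>0$ if and only if $Y_1>\theta Y_2$.

Divide $\mathcal C$ into finitely many closed convex polytopes, with disjoint interiors, on each of which $z$ is affine. Let $t_0$ be the least positive number among the minima of $z$ on these pieces, or $\infty$ if there is none. By continuity, $\beta_-=\mu(z<t_0)>0$.

For $0\le t<t_0$, the set $\{z\le t\}$ meets only pieces that contain a zero of $z$. Within each such piece, contraction by $\theta$ towards that zero maps $\{z\le t\}$ into $\{z\le\theta t\}$. Summing volumes gives

$$F(\theta t)\ge\theta^dF(t)=(1-p)F(t).$$

Write $Y_i=Q(\omega_{(i)})$, where the $\omega_{(i)}$ are uniform order statistics. If $Y_2<t_0$ and $Y_1>\theta Y_2$, then

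$$\omega_{(1)}>F(\theta Y_2)\ge(1-p)F(Y_2)\ge(1-p)\,\omega_{(2)}.$$

The ratio $\omega_{(1)}/\omega_{(2)}$ is uniform on $(0,1)$, so this has probability at most $p$. Moreover, $Y_2\ge t_0$ requires some $n-1$ samples to miss $\{z<t_0\}$. This has probability at most $n(1-\beta_-)^{n-1}$.

Apply the same argument to $-z$, obtaining $\beta_+$, and take $\beta=\min\{\beta_-,\beta_+\}$. For affine $z$ one piece suffices, so $t_0=\infty$ on both sides and $\beta=1$. ∎

## 5 Assumptions and Limitations

We do not prove that (1) suffices for all $\psi\in(0,1)$, because Proposition 3.6 shows that it does not. For $(0.4/m^2)^m<\psi<\min\{1/e,(4/m)^m\}$, we leave open whether the extra condition $n\ge4h/\rho$ can be dropped. For separate batches, our range $\psi\ge0.99^{m/2}$ is narrower and has not been optimized.

The constant $\beta$ in Theorem 4.2 depends on the network, and we give no way of estimating it from samples. For neurons that are not affine on $\mathcal C$, that theorem therefore does not by itself provide a numerical certificate. Related lower bounds for sampling-based reachability appear in [6].

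## 6 Conclusion

The PT-LiRPA bound can fail only on the $2h$ tails cut off by the sampled intervals. A union bound over these tails recovers the sample size of [7] at every confidence level from $1/e$ upward, without any probabilistic induction over layers. The whole-region guarantee is false as printed, but holds with a modified exponent and a network-dependent error term.
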